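# SHARP BANDWIDTH THRESHOLDS FOR ASYMPTOTIC NORMALITY IN SUPERSMOOTH DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y=X+\varepsilon$ be observed $n$ times, where the characteristic function $\phi_\varepsilon$ of the error is known, has no zero, and has modulus of order $|t|^{\beta_0}\exp(-|t|^\beta/\gamma)$. Fan proved that the deconvolving kernel estimator of the density of $X$ is asymptotically normal when $h_n\sim(a\frac{\gamma}{2}\log n)^{-1/\beta}$, for any $a>0$. He imposed a condition on the phase of $\phi_\varepsilon$ and a condition on the Fourier transform of the kernel at the edge of its support. We determine which bandwidths remain valid when either condition is removed.

Without the phase condition, if $E|\varepsilon|^p<\infty$ and $X$ has a continuous density, the variance of the estimator is at least $n^{ap/(2p+1)-1-o(1)}$, and normality holds for $a<(2p+1)/(p+1)$. Both constants are sharp for every $p\ge0$ and $\beta>0$. For the usual kernels with polynomial transforms and $E|X|^p<\infty$, we construct errors which, along a subsequence, attain the variance bound or give a compound Poisson limit above the threshold.

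Without the edge condition, and for normal errors, normality holds for all band-limited kernels if and only if $\liminf h_n\sqrt{\log n}>0$. It holds for all those with nonnegative transform if and only if $\liminf nh_n>0$.

KEY WORDS: Asymptotic normality, deconvolution, supersmooth error, variance lower bound, oscillatory integral, Remez inequality.

Abbreviated title: Bandwidth thresholds for deconvolution

AMS subject classification: Primary 62G07; secondary 60F05, 42A38.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$, where $X$ has an unknown density $f_X$ and the independent error $\varepsilon$ has a known law. The deconvolving kernel estimator (Carroll and Hall (1988), Stefanski and Carroll (1990), Fan (1991a)) of $f_X^{(l)}(x)$, $l\ge 0$, is

$$\hat f_n^{(l)}(x)=\frac1n\sum_{j=1}^nZ_{nj},\qquad Z_{nj}=L(Y_j-x),\qquad L(y)=\frac1{2\pi}\int(-it)^le^{ity}\frac{\phi_K(th_n)}{\phi_\varepsilon(t)}\,dt. \tag{1.1}$$

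Here $\phi_K$ is the Fourier transform of a kernel and vanishes outside $[-1,1]$. We consider supersmooth errors, for which $|\phi_\varepsilon(t)|$ has the order of $|t|^{\beta_0}\exp(-|t|^\beta/\gamma)$. The natural bandwidths are then

$$h_n\sim\Big(a\frac\gamma2\log n\Big)^{-1/\beta},\qquad a>0. \tag{1.2}$$

Fan (1991b, Theorem 2.2) showed that

$$W_n=\frac{\hat f_n^{(l)}(x)-E\hat f_n^{(l)}(x)}{\sqrt{\operatorname{var}\hat f_n^{(l)}(x)}}\xrightarrow{L}N(0,1) \tag{1.3}$$

for every $a>0$, and derived confidence intervals for $a>1$. He identified a lower bound for $EZ_{n1}^2$ as the main obstacle, and obtained one from two further conditions:

- *Phase condition:* one of the real and imaginary parts of $\phi_\varepsilon(t)$ is negligible relative to the other as $t\to\infty$.
- *Edge condition:* $\phi_K(t)$ is bounded below by a multiple of a power of $1-t$ as $t\uparrow1$.

Related limit theorems are given by Zhang (1990), Masry (1993), and Fan and Liu (1997). Van Es and Uh (2005) found the asymptotic variance, and allowed any $h_n\to0$, when $\beta>1$ and $EY^2<\infty$. They assume that $\phi_\varepsilon$ is asymptotically real with an exact asymptotic form, and that $\phi_K$ behaves like a power at the edge. Van Es and Uh (2004) treat symmetric stable errors of index above $1/3$ with the sinc kernel. Zu (2015) treats the logarithmic chi-square error, which violates the phase condition. To our knowledge, the exact range of validity of (1.3) without one of the two conditions has not been found.

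Our main result is a variance lower bound that makes no assumption on the phase, together with examples showing that its exponent is exact. The exponent depends on the number $p$ of finite moments of $\varepsilon$. It leads to the threshold $a=(2p+1)/(p+1)$ for (1.3), which rises from 1 when no moment is assumed to 2 when all moments are finite. Our second result concerns normal errors. It shows that the edge condition can be dropped at the bandwidths (1.2), but at no bandwidth of smaller order.

The lower bound uses Jensen's inequality for analytic functions and the Remez inequality, in the manner of known proofs of the Logvinenko–Sereda theorem (Havin and Jöricke (1994), Kovrijkine (2001)). The examples combine oscillatory integrals with the classical gliding hump method.

## 2. BANDWIDTH THRESHOLDS

Throughout, $x$ and $l$ are fixed, $h_n\to0$, and

$$T=1/h_n,\qquad \lambda=T^\beta/\gamma .$$

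Under (1.2), $e^{2\lambda}=n^{a+o(1)}$.

**Case I (no phase condition).** Let $0\le p\le\infty$. The statement $E|\varepsilon|^p<\infty$ is vacuous for $p=0$, and for $p=\infty$ it means that all moments are finite.

**Assumption $C_p$:**

i) $\phi_\varepsilon$ has no real zero, and $c_1\le|\phi_\varepsilon(t)|\,t^{-\beta_0}\exp(t^\beta/\gamma)\le c_2$ for large $t$, where $\beta,\gamma,c_1,c_2>0$ and $\beta_0$ is real.

ii) $E|\varepsilon|^p<\infty$.

iii) $\phi_K$ is real, even, bounded and zero outside $[-1,1]$. For some $c_3>0$, $r\ge0$ and $0<t_0<1$, we have $\phi_K(t)\ge c_3(1-t)^r$ on $[t_0,1)$.

iv) $f_X$ is continuous.

Define

$$v_p=\frac p{2p+1},\qquad a_p=\frac1{1-v_p}=\frac{2p+1}{p+1},\qquad v_\infty=\frac12,\qquad a_\infty=2 .$$

**Theorem 2.1:** Under Assumption $C_p$,

$$\operatorname{var}(Z_{n1})\ge\exp\{(2v_p-o(1))\lambda\}. \tag{2.1}$$

No positivity of $f_X$ or $f_Y$ at $x$ is required.

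**Corollary 2.1:** Under Assumption $C_p$ and (1.2) with $a<a_p$, the Kolmogorov distance between the law of $W_n$ and $N(0,1)$ is at most $n^{-(1-a/a_p)/2+o(1)}$. Thus (1.3) holds. It remains true when $\operatorname{var}(Z_{n1})$ is replaced by the sample variance of the $Z_{nj}$.

For the converse we use even functions $\phi_K$, vanishing outside $[-1,1]$, such that

$$\phi_K(t)=(1-t)^rg(t)\ \text{ on }[0,1],\qquad r\in\{0,1,2,\dots\},\quad g\in C^\infty[0,1],\quad g>0. \tag{2.2}$$

These include the sinc kernel and all transforms $(1-t^{2m})^r$.

**Theorem 2.2:** Fix $\beta,\gamma,\beta_0$, $0\le p\le\infty$, a kernel (2.2), a bandwidth sequence (1.2), and a continuous $f_X$ with $E|X|^p<\infty$. Each of the following statements holds for some error law that satisfies Assumption $C_p$ and $|\phi_\varepsilon(t)|\sim c\,t^{\beta_0}\exp(-t^\beta/\gamma)$ with $c>0$.

(a) Along a subsequence, $\operatorname{var}(Z_{n1})=n^{av_p+o(1)}$.

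(b) Provided that $a>a_p$, or that $p=\infty$ and $a=2$, we have along a subsequence

$$W_n\xrightarrow{L}(E\xi_1^2)^{-1/2}\sum_{i=1}^{\Pi}\xi_i .$$

Here $\Pi$ is Poisson with mean 1, and the $\xi_i$ are i.i.d., bounded, symmetric, almost surely nonzero, and independent of $\Pi$. The limit has an atom at zero, so (1.3) fails.

**Remark 1:** For finite $p$ and $a=a_p$, the proof gives (b) for a suitably chosen sequence satisfying (1.2). Hence Assumption $C_p$ implies (1.3) for all sequences (1.2) *if and only if* $a<a_p$. When $\beta=\gamma=2$ and $\beta_0=0$, the errors in Theorem 2.2 can be taken arbitrarily close to $N(0,1)$ in total variation.

**Remark 2:** The following heuristic explains the exponent. Near frequency $T$, the function $L$ has $L^2$ norm about $e^\lambda$, and the error density has $L^2$ norm about $e^{-\lambda}$. A rapidly turning phase spreads both components over an interval of length $N$. Nonnegativity of the density then requires mass $e^{-\lambda}N^{1/2}$ on that interval, while the moment condition allows only $N^{-p}$. The largest possible length is therefore $N=e^{2\lambda/(2p+1)}$, and the variance is then $e^{2\lambda}N^{-1}N^{-p}=e^{2v_p\lambda}$.

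Fan's Corollary 2.2 gives a standard normal limit, for every $a>1$, for

$$W_n^*=\sqrt n\,\frac{\hat f_n^{(l)}(x)-f_X^{(l)}(x)}{s_n},\qquad s_n^2=\frac1n\sum_{j=1}^nZ_{nj}^2 .$$

Without the phase condition no such value of $a$ remains valid, even if all moments are finite. Let $b_n=E\hat f_n^{(l)}(x)-f_X^{(l)}(x)$. This bias does not depend on the error law.

**Corollary 2.2:** Consider the setting of Theorem 2.2 with $p=\infty$, and suppose that $f_X^{(l)}(x)$ exists. There is an error law of the kind described there such that, along a subsequence:

(a) if $a\le2$ and $|b_n|\ge n^{-o(1)}$, then $|W_n^*|\to\infty$ in probability;

(b) if $a>2$, then $\liminf P\big(\big||W_n^*|-1\big|<\delta\big)\ge e^{-1}$ for every $\delta>0$.

In case (a), the coverage of the usual confidence interval tends to zero along the subsequence. The bias condition holds, for example, when $l=x=0$, $X$ is standard normal and $\phi_K(t)=(1-t^2)^5$.

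**Case II (no edge condition).** Let $\mathcal K$ be the class of real even functions $\phi_K$ that are continuous on $[-1,1]$, vanish outside it, and satisfy $\phi_K(0)=1$. Let $\mathcal K_+$ consist of its nonnegative members.

**Theorem 2.3:** Let $\varepsilon$ be standard normal, let $f_X$ be any density, and let $h_n\to0$.

(a) (1.3) holds for every $\phi_K\in\mathcal K$ if and only if $\liminf h_n\sqrt{\log n}>0$.

(b) (1.3) holds for every $\phi_K\in\mathcal K_+$ if and only if $\liminf nh_n>0$.

When either bandwidth condition fails, the corresponding class contains a $C^\infty$ function $\phi_K$, equal to 1 near the origin, for which $W_n\to0$ in probability along a subsequence.

## 3. PROOFS

Replacing $X$ by $X-x$, we take $x=0$. We write $\hat u(t)=\int e^{ity}u(y)\,dy$. The notation $A\lesssim B$ means $A\le e^{o(\lambda)}B$, uniformly in the space and frequency variables. In particular, it absorbs powers of $T$. Put

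$$K_T(z)=\frac1{2\pi}\int(-it)^l\phi_K(t/T)e^{itz}\,dt=T^{l+1}K_1(Tz).$$

Then $E(Z_{n1}\mid X_1)=K_T(X_1)$, and

$$|EZ_{n1}|=O(T^{l+1}),\qquad \|L\|_\infty+\|L\|_2\lesssim e^\lambda. \tag{3.1}$$

By the Berry–Esseen theorem, the Kolmogorov distance between the law of $W_n$ and $N(0,1)$ is at most

$$C\|L\|_\infty\{n\operatorname{var}(Z_{n1})\}^{-1/2}. \tag{3.2}$$

Two lemmas are needed for Theorem 2.1. The first will show that $L$ is large on nearly all of certain intervals. The second will show that $f_Y$ is large on a fixed proportion of them. Let $P_D(z)=D/\{\pi(z^2+D^2)\}$.

**Lemma 3.1:** Let $F$ be bounded and continuous on the closed lower half-plane and analytic in its interior. Suppose that $B\ge(P_D*|F|)(y)$ and $|F(y-iD)|\ge e^{-s}B>0$. Then, for $\sigma>0$, the set

$$\{z\in[y-2D,y+2D]:|F(z)|\le e^{-\sigma}B\}$$

has measure at most $5\pi D(s+1)/\sigma$.

**Proof of Lemma 3.1:** Call the set $\Omega$. On $\Omega$ we have $P_D(y-z)\ge1/(5\pi D)$. Off $\Omega$ we use $\log(|F|/B)\le|F|/B$. The Poisson–Jensen inequality gives

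$$-s\le\int\log\frac{|F(z)|}B\,P_D(y-z)\,dz\le1-\frac{\sigma|\Omega|}{5\pi D}.\qquad\blacksquare$$

Let $\nu$ be the law of $\varepsilon$. Choose an interval $J$, of length $2j$, on which $f_X$ is bounded away from zero. Choose $d_0\ge\max(1,1/\gamma)$ with $J\subset[-d_0,d_0]$, and put $d=\max(d_0,\lambda/T)$. For large $T$, we have $d=d_0$ if $\beta\le1$ and $d=\lambda/T$ if $\beta>1$.

**Lemma 3.2:** Under Assumption $C_0$, for each $0<\eta<1$ there is $c_\eta>0$ such that the following holds for large $T$. If $I$ is an interval of length $d$ with $\nu(I)\ge e^{-4\lambda}$, then

$$\big|\{z:\operatorname{dist}(z,I)\le2d,\ f_Y(z)\ge e^{-\eta\lambda}\nu(I)\}\big|\ge c_\eta d .$$

**Proof of Lemma 3.2:** Some interval $I'\subset I$ of length at most $j$ has mass at least $\nu(I)/\lceil d/j\rceil$. The points $z$ with $z-I'\subset J$ form an interval of length at least $j$, lying within distance $d_0$ of $I$. At these points

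$$f_Y(z)\ge c\,\nu(I)/d. \tag{3.3}$$

This settles the case $\beta\le1$.

Let $\beta>1$, and fix one such point $z_1$. By Fourier inversion $f_Y$ is entire, and for complex $|\zeta|\le3$,

$$|f_Y(z_1+d\zeta)|\le\int|\phi_\varepsilon(t)|e^{3d|t|}\,dt\le e^{C_1\lambda}.$$

By Cauchy's estimates, for a suitable constant $C_2$, the Taylor polynomial $P$ of $f_Y(z_1+d\zeta)$ of degree $k=\lceil C_2\lambda\rceil$ has error at most $e^{-6\lambda}$ on $[-1,1]$.

We use the Remez inequality (Borwein and Erdélyi (1995), Section 5.1) in the following form. If a real polynomial of degree at most $k$ is bounded by 1 on a subset of $[-1,1]$ of measure $2-s$, with $s\le1$, then it is bounded by $e^{2k\sqrt s}$ on $[-1,1]$.

If the conclusion of the lemma fails with $c_\eta=s$, then $|P|\le2e^{-\eta\lambda}\nu(I)$ on such a subset. Therefore

$$f_Y(z_1)\le2e^{2k\sqrt s-\eta\lambda}\nu(I)+e^{-6\lambda}.$$

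When $4C_2\sqrt s\le\eta$ and $T$ is large, this contradicts (3.3). $\blacksquare$

**Proof of Theorem 2.1:** It suffices to treat finite $p$. Suppose first that $p>0$. Fix $0<\eta<1$ and a large integer $\kappa\ge2$, and put

$$D=\kappa d,\qquad \beta'=\max(1,\beta),\qquad \omega=3\beta'^2/(2\kappa^2).$$

*Step 1: a test function.* Let $k$ be the least even integer with $k\ge\lambda$. Let $b$ be the density of a sum of $k$ independent uniform variables on $[-D/k,D/k]$. Then $b$ is supported in $[-D,D]$, $b\le k/(2D)$, and $\hat b(t)\ge1/2$ for $|t|\le1/D$. Since $|\sin s/s|$ is at most $e^{-s^2/6}$ for $|s|\le\pi$, and at most $1/\pi$ otherwise,

$$0\le\hat b(t)\le\exp\{-t^2D^2/(6k)\}+e^{-\lambda}.$$

Define

$$u(y)=\int e^{-iT(y-z)}b(y-z)\,\nu(dz).$$

Then $\hat u(t)=\phi_\varepsilon(t)\hat b(t-T)$ and $\|u\|_1\le1$. The inequality $s^\beta\ge1-\beta'(1-s)$ on $[0,1]$ shows that $|\phi_\varepsilon(t)|\lesssim\exp(-\lambda+\beta'd|t-T|)$ for all real $t$. Completing the square and applying Plancherel's identity, we get

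$$\|u\|_2\lesssim e^{-(1-\omega)\lambda}. \tag{3.4}$$

With $N=e^{2\lambda/(2p+1)}$, the Cauchy–Schwarz and Markov inequalities give

$$\|u\|_1\le\sqrt{2N}\,\|u\|_2+P(|\varepsilon|>N-D)\lesssim e^{(\omega-2v_p)\lambda}. \tag{3.5}$$

*Step 2: pairing with $L$.* The function $F(z)=e^{-iTz}L(z)$ is entire and bounded in the lower half-plane. We have $|F(y-iD)|=|Q(y)|$, where

$$Q(y)=\frac1{2\pi}\int_{-T}^T(-it)^l\frac{\phi_K(t/T)}{\phi_\varepsilon(t)}e^{-(T-t)D}e^{ity}\,dt .$$

Put $B=P_D*|L|$. Then $|Q|\le B$ by Poisson's formula, and $\|B\|_2\lesssim e^\lambda$. When $Q$ is paired with $u$, the factor $\phi_\varepsilon$ cancels:

$$\int Qu=\frac{(-i)^l}{2\pi}\int_{-T}^Tt^l\phi_K(t/T)e^{-(T-t)D}\hat b(t-T)\,dt. \tag{3.6}$$

The integrand on the right is nonnegative on $[t_0T,T)$. The interval $[T-1/D,T]$ contributes at least $cT^{l-r}D^{-r-1}$, and the range $t<t_0T$ contributes $O(T^{l+1}e^{-(1-t_0)T})$. Hence $\int|Qu|\gtrsim1$.

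Let

$$G=\{y:|Q(y)|\ge e^{-2\omega\lambda}B(y),\ |u(y)|\ge e^{-3\lambda}\}.$$

By (3.4) and $\|u\|_1\le1$,

$$\int_{G^c}|Qu|\le\|B\|_2\big(e^{-2\omega\lambda}\|u\|_2+e^{-3\lambda/2}\big)\lesssim e^{-\omega\lambda}+e^{-\lambda/2}.$$

Consequently

$$\int_G|Qu|\gtrsim1. \tag{3.7}$$

*Step 3: $L$ and $f_Y$ are large together.* Let $y\in G$. Since $|u(y)|\le k\,\nu([y-D,y+D])/(2D)$, some interval $I\subset[y-D,y+D]$ of length $d$ has

$$\nu(I)\ge|u(y)|/k\ge e^{-4\lambda}.$$

By Lemma 3.2, $f_Y\ge e^{-\eta\lambda}|u(y)|/k$ on a subset of $[y-2D,y+2D]$ of measure at least $c_\eta d$. By Lemma 3.1, $|L|>e^{-\eta\lambda}B(y)$ on the same interval, outside a set of measure at most

$$5\pi\kappa d\,\frac{2\omega\lambda+1}{\eta\lambda}.$$

Now $\kappa\omega=O(1/\kappa)$, and $c_\eta$ does not depend on $\kappa$. We can therefore fix $\kappa$ so that $\omega<\eta$ and this measure is below $c_\eta d/2$ for large $T$. Then

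$$\int_{y-2D}^{y+2D}L^2f_Y\gtrsim e^{-3\eta\lambda}|Q(y)|^2|u(y)|,\qquad y\in G .$$

Integrate over $G$, and use Cauchy–Schwarz, (3.5) and (3.7):

$$4D\,EZ_{n1}^2\gtrsim e^{-3\eta\lambda}\,\frac{\big(\int_G|Qu|\big)^2}{\|u\|_1}\gtrsim e^{(2v_p-4\eta)\lambda}.$$

Since $\eta$ is arbitrary, (3.1) yields (2.1).

*The case $p=0$.* Take $F(z)=e^{-iTz}\{K_T(z)-EZ_{n1}\}$, which is bounded by $B=CT^{l+1}$ in the lower half-plane. As in (3.6), $|F(-id_0)|\ge cT^{l-r}$. Apply Lemma 3.1 with $y=0$, $D=d_0$, $s=O(\log T)$ and $\sigma=\eta\lambda$. It shows that $|F|\ge e^{-\eta\lambda}$ on $J$, outside a set of measure $o(1)$. Thus

$$\operatorname{var}(Z_{n1})\ge\operatorname{var}K_T(X)\ge ce^{-2\eta\lambda}$$

for every $\eta>0$ and all large $T$. $\blacksquare$

**Proof of Corollary 2.1:** Insert (2.1) and (3.1) in (3.2). For the last assertion, note that $n^{-1}\sum_j(Z_{nj}-EZ_{n1})^2/\operatorname{var}(Z_{n1})$ has mean 1 and variance at most $4\|L\|_\infty^2/\{n\operatorname{var}(Z_{n1})\}\to0$. Centering at the sample mean changes this ratio by $O_P(1/n)$. $\blacksquare$

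We turn to Theorem 2.2. Call a probability density *admissible* if it is a Schwartz function whose characteristic function has no real zero and equals a positive multiple of $t^{\beta_0}\exp(-t^\beta/\gamma)$ for all large $t$.

Fix an even $C^\infty$ probability density $\psi$ supported in $[-1/2,1/2]$, and put $\Psi=\hat\psi/\pi$. Let $\rho$ be the probability density proportional to the convolution of $\Psi^2$ with the standard normal density. It is a positive, even Schwartz function, and $\hat\rho$ is nonnegative and supported in $[-1,1]$. For a real Schwartz function $u$, set

$$\mathcal Eu=\frac{\rho*(|u|+|u'|)}{\min_{[-1,1]}\rho}.$$

Then $\mathcal Eu$ is a Schwartz function whose transform is supported in $[-1,1]$. Also $\mathcal Eu\ge|u|$, because $|u(y)|\le\int_{y-1}^{y+1}(|u|+|u'|)$.

Admissible densities exist. Let $\hat u$ be smooth, even and positive, with the required form for $t\ge1$. Choose $c>0$ so that $\hat\rho(ct)>0$ on $[-1,1]$. For large $C$, a multiple of $u+\mathcal Eu+C\rho(\cdot/c)$ is admissible.

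The jumps $\xi_i$ in Theorem 2.2 are distributed as $\Psi(X+V)\cos\Theta$. Here $X,V,\Theta$ are independent, $V$ has density $\rho$, and $\Theta$ is uniform on $[0,2\pi]$. The jumps are almost surely nonzero because $\Psi$ is a nonzero entire function.

**Lemma 3.3:** Consider the setting of Theorem 2.2 with $p<\infty$. Let $f_0$ be admissible, with characteristic function $\phi_0$, and let $\delta>0$. There are admissible densities $f_n$, with characteristic functions $\phi_n$, such that

$$\int(1+|y|)^p|f_n-f_0|\,dy\to0,\qquad \sup_t\big||\phi_n(t)/\phi_0(t)|-1\big|\to0. \tag{3.8}$$

When the sample of size $n$ has error density $f_n$, either one of the following can be arranged.

(a) $EZ_{n1}^2\le n^{av_p+\delta}$ for large $n$.

(b) Provided that $a>a_p$, there are $H_n\ge n^{a/2-\delta}$ such that $n\operatorname{var}(Z_{n1})/H_n^2\to E\xi_1^2$ and

$$\Big(\frac1{H_n}\sum_j(Z_{nj}-EZ_{n1}),\ \frac1{H_n^2}\sum_jZ_{nj}^2\Big)\xrightarrow{L}\Big(\sum_{i\le\Pi}\xi_i,\ \sum_{i\le\Pi}\xi_i^2\Big). \tag{3.9}$$

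**Proof of Lemma 3.3:** We use van der Corput's lemma (Stein (1993), Chapter VIII). For a smooth amplitude $\alpha$ and a smooth real phase $\Phi$ on an interval,

$$\Big|\int\alpha e^{i\Phi}\Big|\le C\big(\min|\Phi^{(k)}|\big)^{-1/k}\Big(\sup|\alpha|+\int|\alpha'|\Big) \tag{3.10}$$

holds for $k=2$, and also for $k=1$ if $\Phi'$ is monotone.

*Step 1: the phase.* Let $0<\eta<1/4$ be small, and put

$$q=p+\eta,\qquad\tau=\eta^{1/\beta},\qquad N(t)=\exp\Big\{\frac{2t^\beta}{(2q+1)\gamma}\Big\},\qquad N=N(T)=n^{a/(2q+1)+o(1)}.$$

On the band $[\tau T-1,T+2]$, direct differentiation gives

$$N(t)\gtrsim N^\eta,\qquad N'(t)\gtrsim N(t),\qquad N''(t)\gtrsim N(t),\qquad |N^{(k)}(t)|\lesssim N(t)$$

for each fixed $k$. On intervals of bounded length, $N(t)$ changes by a factor $e^{o(\lambda)}$.

Let $\theta(t)=\chi(t)N(t)$. Here the cutoff $\chi$ is smooth, supported in the band and equal to 1 on $[\tau T,T+1]$, with derivatives bounded independently of $n$. On $[\tau T-1,T]$ define

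$$A(t)=t^l\phi_K(t/T)/\phi_0(t).$$

By (2.2), $|A^{(k)}(t)|\lesssim N(t)^{q+1/2}$ for each $k\ge0$, and $A\gtrsim e^\lambda$ on $[T-3,T-1]$.

*Step 2: a correction at the edge.* This step prevents the singularity of $\phi_K$ at 1 from making $L$ large near the origin. Put $\sigma=N^{\eta-1}$, and fix an integer $m\ge q/\eta$. Fix a smooth function $\zeta$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. By (2.2), $A(T-\sigma s)$ is a constant multiple of $s^rA_n(s)$, where $A_n\to1$ in $C^1[0,2]$. The numbers

$$\mu_k=\int_0^2s^{r+k}A_n(s)\zeta(s)e^{-i\theta(T-\sigma s)}\,ds,\qquad0\le k<m,$$

tend to zero by (3.10), since the derivative of the phase is monotone and $\gtrsim\sigma N=N^\eta$.

Choose the polynomial $P$ of degree less than $m$ for which

$$\int_0^1s^{r+k}A_n(s)\psi(s-\tfrac12)P(s)\,ds=-\mu_k,\qquad0\le k<m.$$

The matrix of this linear system converges to a positive definite Gram matrix. So $P$ exists for large $n$, and its coefficients tend to zero. Define $w_1(T-\sigma s)=\psi(s-\frac12)P(s)$. Then $\|w_1\|_\infty\to0$, and the function

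$$e_n(t)=A(t)\big\{\zeta((T-t)/\sigma)e^{-i\theta(t)}+w_1(t)\big\},\qquad T-2\sigma\le t\le T, \tag{3.11}$$

is orthogonal to all polynomials of degree less than $m$.

*Step 3: the density.* Put $\iota=0$ and $M=0$ in case (a), and $\iota=1$ in case (b). In case (b), the inequality $a>a_p$ allows us to fix $\mu$ with

$$\frac1{p+1}<\mu<\min\Big(\frac1p,\frac a{2p+1}\Big).$$

In that case we take $\eta$ so small that $\mu<a/(2q+1)$ and $a>a_q$. A point $M\in[n^\mu,2n^\mu]$ will be selected in Step 5. Note that $M\le N$ for large $n$.

Set

$$H=e^{(1-\eta)\lambda},\qquad w_2(t)=\iota H\,\frac{\psi(t-T+2)}{A(t)}\,e^{-iMt},\qquad w=e^{-i\theta}+w_1+w_2\quad(t\ge0),$$

and $w(-t)=\overline{w(t)}$. Then $|w|\to1$ uniformly, and $w(t)=1$ when $|t|$ is outside the band. On the band, $|w^{(k)}(t)|\lesssim N(t)^k$.

Let $u$ be the real Schwartz function with $\hat u=\phi_0(1/w-1)$, and define

$$f_n=c_n^{-1}\big\{f_0+u+\mathcal Eu+\iota n^{-1}\rho(\cdot-M)\big\}, \tag{3.12}$$

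where $c_n$ is the normalizing constant. This function is nonnegative.

To prove (3.8), take a smooth partition of unity $\pi_j=\pi_0(\cdot-j)$, $j\in\mathbb Z$, with $\pi_0$ supported in $[-1,1]$. For $j>0$ put $\hat u_j=\pi_j\hat u$ and $N_j=N(j)$. Then $u=2\operatorname{Re}\sum_ju_j$, with $O(T)$ nonzero terms, and $|\hat u_j^{(k)}|\lesssim N_j^{k-q-1/2}$. Plancherel's identity gives

$$\big\|(1+|y|/N_j)^k(|u_j|+|u_j'|)\big\|_2\lesssim N_j^{-q-1/2}.$$

Taking $k>p+1$ and applying Cauchy–Schwarz, we obtain

$$\int(1+|y|)^p(|u|+|u'|)\,dy\lesssim\sum_jN_j^{p-q}\lesssim N^{-\eta^2}, \tag{3.13}$$

where the sum runs over the nonzero terms. Together with $M^p/n\to0$, this gives $c_n\to1$ and the first part of (3.8).

For $|t|\ge1$ we have $c_n\phi_n=\phi_0/w$. On $[-1,1]$ we have $\phi_n\to\phi_0$ uniformly. This proves the second part of (3.8) and shows that $f_n$ is admissible for large $n$.

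*Step 4: the function $L$.* For the error density $f_n$,

$$\frac{L(y)}{c_n}=\frac1\pi\operatorname{Re}\Big\{(-i)^l\int_0^T\frac{t^l\phi_K(t/T)}{c_n\phi_n(t)}e^{ity}\,dt\Big\}.$$

For $t\ge\tau T$ the integrand is $A(t)w(t)e^{ity}$. Separating the contribution of $w_2$, we write

$$L(y)/c_n=\iota HS(y-M)+R(y),\qquad S(y)=\Psi(y)\cos\{(T-2)y-l\pi/2\}. \tag{3.14}$$

We claim that

$$|R(y)|\lesssim e^{\eta\lambda}+N^{2\eta q}\min(|y|,N)^q. \tag{3.15}$$

The integral defining $R$ has three kinds of terms.

First, the members of the partition with $j<\tau T+1$ involve only $t\le\tau T+2$. Their total contribution is $\lesssim e^{\eta\lambda}$.

Second, for $\tau T+1\le j\le T+1$, there are the integrals

$$I_j(y)=\int\alpha_j(t)e^{i(ty-N(t))}\,dt,\qquad \alpha_j(t)=\pi_j(t)\{1-\zeta((T-t)/\sigma)\}A(t).$$

The amplitudes are smooth and compactly supported, with

$$\int|\alpha_j'|\lesssim N_j^{q+1/2},\qquad|\alpha_j^{(k)}|\lesssim N_j^{q+1/2+(1-\eta)k}.$$

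By (3.10), $|I_j(y)|\lesssim N_j^q$ for all $y$. If $|y|\le N_j^{1-2\eta}$, then $|N'(t)-y|\gtrsim N_j$ on the support of $\alpha_j$. Thus $1/(N'(t)-y)$ and each of its derivatives are $\lesssim1/N_j$ in modulus. Integrating by parts $k$ times gives $|I_j(y)|\lesssim N_j^{q+1/2-\eta k}$, which is $\lesssim 1$ for a large fixed $k$.

Third, there is the edge term $\hat e_n(y)$. For all $y$ it is bounded by $\|e_n\|_1\lesssim\sigma N^{q+1/2}\le N^q$. If $|y|\le N^{1-2\eta}$, expand $e^{i(t-T)y}$ to order $m$ and use the orthogonality of (3.11). This gives

$$|\hat e_n(y)|\lesssim N^q(\sigma|y|)^m\le N^{q-\eta m}\le1.$$

Finally, $|y|>N_j^{1-2\eta}$ implies $N_j\lesssim N^{2\eta}\min(|y|,N)$, and the same holds with $N$ in place of $N_j$. This proves (3.15).

By (3.8), $E|Y|^p$ is bounded in $n$. Hence

$$ER(Y)^2\lesssim e^{2\eta\lambda}+N^{4\eta q+2q-p}\le n^{av_p+O(\eta)+o(1)}. \tag{3.16}$$

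Taking $\eta$ small proves (a). In case (b) we have $a>1+av_p$, so for small $\eta$,

$$nER(Y)^2=o(H^2). \tag{3.17}$$

*Step 5: the choice of $M$.* Let $u^\circ$ be defined like $u$, but with $w_2$ omitted. It does not depend on $M$. The supports of $w_1$ and $w_2$ are disjoint, so for $t>0$,

$$\hat u-\hat u^\circ=\phi_0\sum_{k\ge1}(-w_2)^ke^{i(k+1)\theta}.$$

The function $w_2(t)e^{iMt}$ and its derivative tend to zero uniformly. Apply the second derivative case of (3.10) to each term, placing the factor $e^{-ikMt}$ in the phase, and sum over $k$. This gives

$$\|u-u^\circ\|_\infty+\|(u-u^\circ)'\|_\infty\lesssim N^{-q-1/2}N^{-1/2}=n^{-a/a_q+o(1)}.$$

Since $a>a_q$, it follows that, uniformly in $y$ and $M$,

$$0\le f_0+u+\mathcal Eu\le f^*+o(1/n),\qquad f^*=f_0+2\mathcal Eu^\circ. \tag{3.18}$$

By (3.13), the total mass and the $p$th absolute moment of $f^**f_X$ are bounded. Splitting the inner integral at $|y|=n^\mu/2$, we find

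$$\frac1{n^\mu}\int_{n^\mu}^{2n^\mu}\!\int|\Psi(y-M)|\,(f^**f_X)(y)\,dy\,dM=O(n^{-\mu(p+1)})=o(1/n).$$

Choose $M$ so that the inner integral is no larger than this average.

*Step 6: the limit.* Regard (3.12) as a mixture. Call an observation *marked* if its error comes from the last component, which has probability $1/(nc_n)$. By (3.18) and the choice of $M$, the sum of $|S(Y_j-M)|$ over the unmarked observations has expectation $o(1)$.

The number of marked observations converges in law to $\Pi$. For a marked observation, $Y_j-M$ is distributed as $X+V$. By the Riemann–Lebesgue lemma, $(T-2)(X+V)$ modulo $2\pi$ is asymptotically uniform and independent of $X+V$; this device is also used by van Es and Uh (2004, Lemma 3.1). Thus $S(X+V)\xrightarrow{L}\xi_1$.

Since $S$ is uniformly bounded, the pair $\big(\sum_jS(Y_j-M),\sum_jS(Y_j-M)^2\big)$ has the limit in (3.9). Moreover $nES(Y-M)\to0$ and $nES(Y-M)^2\to E\xi_1^2$. Now (3.14) and (3.17) give (b) with $H_n=c_nH$, provided that $a\eta/2<\delta$. $\blacksquare$

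**Proof of Theorem 2.2:** We first note a continuity property for fixed $n$. Suppose that error densities converge in $L^1$ to an admissible density. Then their characteristic functions converge uniformly, so $L$ converges uniformly, and the law of $Y$ converges in total variation. Therefore the moments and the joint law of $Z_{n1},\dots,Z_{nn}$ converge.

Put $p_k=p$ if $p<\infty$, and $p_k=k$ otherwise. Start from any admissible density $f_{[0]}$. At stage $k$, apply Lemma 3.3 to $f_{[k-1]}$, with moment order $p_k$ and $\delta\le1/k$. In case (b) this is permitted because $a>a_{p_k}$. Let $f_{[k]}$ be the density obtained for an index $n_k>n_{k-1}$, chosen so large that three requirements hold.

First, the relevant conclusion holds at $n=n_k$. In case (a), this means $EZ_{n1}^2\le n^{av_p+1/k}$. In case (b), the law of $W_n$ is within Lévy distance $1/k$ of the asserted limit. By continuity, there is then $r_k>0$ such that the same statement, with $2/k$ in place of $1/k$, holds at $n_k$ for every error density within $L^1$ distance $r_k$ of $f_{[k]}$.

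The second and third requirements are

$$\int(1+|y|)^{p_k}|f_{[k]}-f_{[k-1]}|\,dy\le2^{-k}\min(1,r_1,\dots,r_{k-1}),\qquad\sup_t\Big|\log\Big|\frac{\hat f_{[k]}(t)}{\hat f_{[k-1]}(t)}\Big|\Big|\le2^{-k}.$$

The $f_{[k]}$ converge to a density $f_\varepsilon$ with $E|\varepsilon|^p<\infty$, which lies within $r_k$ of $f_{[k]}$ for every $k$. Its characteristic function has no zero. On $[1,\infty)$, the function $\log\{|\phi_\varepsilon(t)|t^{-\beta_0}e^{t^\beta/\gamma}\}$ is a uniform limit of eventually constant functions. It therefore has a finite limit at infinity.

This proves (b) and the upper bound in (a). The lower bound in (a) is Theorem 2.1.

For the first assertion of Remark 1, use at stage $k$ the bandwidths $\{(a_p+1/k)\frac\gamma2\log n\}^{-1/\beta}$. Let $h_n$ take this value at $n=n_k$, and the value $(a_p\frac\gamma2\log n)^{-1/\beta}$ at all other $n$. For its last assertion, start from the normal density and make the increments smaller. $\blacksquare$

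**Proof of Corollary 2.2:** We repeat the preceding construction with $p_k=k$, changing only the first requirement.

If $a\le2$, use Lemma 3.3(a) with $av_k+\delta<1$. We can then require $EZ_{n1}^2/(nb_n^2)\le1/k$ at $n=n_k$. Along this subsequence, both $\hat f_n^{(l)}(0)-E\hat f_n^{(l)}(0)$ and $s_n/\sqrt n$ are $o_P(|b_n|)$. This proves (a).

If $a>2$, use Lemma 3.3(b) with $\delta<a/2-1$. By (3.1), $nb_n=o(H_n)$. We can therefore arrange that (3.9) holds along $n_k$ with $EZ_{n1}$ replaced by $f_X^{(l)}(0)$. The statistic $W_n^*$ is the first coordinate divided by the square root of the second. On the event $\Pi=1$, which has probability $e^{-1}$, the limiting ratio is $\pm1$. The portmanteau theorem for open sets gives (b). $\blacksquare$

**Proof of Theorem 2.3:** Here $f_Y$ is positive, bounded and smooth. Let $t_*>0$ be the largest point of the support of $\phi_K$.

*Sufficiency in (a).* By the Paley–Wiener theorem, $K_1$ is entire of exponential type $t_*$. It is bounded on the real line, so it has completely regular growth by Cartwright's theorem (Levin (1980), Chapter V). In particular,

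$$\log\max_{|z|=s}|K_1(z)|\sim t_*s\qquad(s\to\infty).$$

Choose $\zeta$ with $|\zeta|=t_*T$ and $|K_T(\zeta)|\ge\exp\{(t_*^2-o(1))T^2\}$. For real $z$ and complex $w$, Gaussian integration gives

$$E\{L(z+\varepsilon)e^{w\varepsilon-w^2/2}\}=K_T(z+w),\qquad E|e^{w\varepsilon-w^2/2}|^2=e^{|w|^2}.$$

Take $w=\zeta-z$. By Cauchy–Schwarz, uniformly for bounded $z$,

$$EL(z+\varepsilon)^2\ge|K_T(\zeta)|^2e^{-|\zeta-z|^2}\ge\exp\{(t_*^2-o(1))T^2\}.$$

By (3.1), the same lower bound holds for $\operatorname{var}(Z_{n1})$. On the other hand, $\|L\|_\infty^2\le\exp\{(t_*^2+o(1))T^2\}$. If $T^2=O(\log n)$, then (3.2) is at most $n^{-1/2+o(1)}$.

*Sufficiency in (b).* For $\phi_K\ge0$ we can write

$$L(y)=A_T\int\cos(Tty-l\pi/2)\,\mu_T(dt),$$

where $\mu_T$ is the probability measure on $[0,1]$ with density proportional to $t^l\phi_K(t)e^{T^2t^2/2}$. The constant $A_T\ge\|L\|_\infty$ grows faster than every power of $T$, and $\mu_T$ converges weakly to the point mass at $t_*$. By Fatou's lemma,

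$$\liminf\frac{T\,EZ_{n1}^2}{A_T^2}\ge f_Y(0)\int\cos^2(t_*s-l\pi/2)\,ds=\infty.$$

Thus (3.2) is $o(\sqrt{T/n})$, which tends to zero when $T=O(n)$.

*Necessity.* Pass to a subsequence on which $T^2/\log n\to\infty$ in case (a), or $T/n\to\infty$ in case (b). Let $\phi_K$ be a $C^\infty$ member of the relevant class, supported in $[-t_1,t_1]$ with $t_1<1$. Choose $t_1<t_2<t_3<1$. We construct even perturbations $\Delta_n$, supported in $t_2\le|t|\le t_3$ and tending to zero with all their derivatives, such that $E|W_n|\to0$ when $\phi_K+\Delta_n$ is used.

Put $\bar t=(t_2+t_3)/2$ and $c=(t_2^2-t_1^2)/4$. Let $\psi_1$ be a smooth even density supported in $[t_2-\bar t,t_3-\bar t]$. Let $\psi_k$ be the density of the mean of $k$ independent variables with density $\psi_1$. For $t>0$ define

$$\Delta_n(t)=e^{(t_1^2+t_2^2)T^2/4}\,t^{-l}e^{-T^2t^2/2}\,\psi_k(t-\bar t)\cos(MTt).$$

Each derivative of $\Delta_n$ is bounded by $e^{-cT^2}$ times a polynomial in $T$, $k$ and $M$. So it tends to zero if $\log(k+M)=o(T^2)$.

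By (1.1), the perturbed function $L$ is a positive multiple of

$$\tilde L(y)=S(y-M)+S(y+M)+O(e^{-cT^2}),\qquad S(y)=\hat\psi_1(Ty/k)^k\cos(\bar tTy-l\pi/2),$$

where the remainder is uniform in $y$. We have $|S|\le1$, and $|S(y)|\le e^{-k}$ for $|y|>Ck/T$ with a fixed $C$. Since $\hat\psi_k\ge1/2$ on $[-1,1]$, we also have $\int_{-1/T}^{1/T}S^2\ge c'/T$ for some $c'>0$. Moreover $E|W_n|\le2\sqrt n\,E|\tilde L(Y)|/\{\operatorname{var}\tilde L(Y)\}^{1/2}$. It therefore suffices to arrange that

$$n\{E|\tilde L(Y)|\}^2=o\{E\tilde L(Y)^2\}. \tag{3.19}$$

In case (b), take $k=1$ and $M=0$. Then $\Delta_n\ge0$, and both $E|\tilde L(Y)|$ and $E\tilde L(Y)^2$ have order $1/T$. So (3.19) holds.

In case (a), take $k=\lceil T\sqrt{\log(nT)}\rceil$, so that $\log(nT)=o(k)$ and $k=o(T^2)$. Let $M$ be the least positive solution of

$$f_Y(M)+f_Y(-M)=e^{-k}.$$

Since $f_Y$ integrates to 1, such a solution exists for large $n$ and satisfies $M\le e^k$.

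The function $U=\{-2\log(\sqrt{2\pi}f_Y)\}^{1/2}$ satisfies $|U'|\le1$. This known bound for normal mixtures (see Jiang and Zhang (2009)) follows from $UU'=-f_Y'/f_Y$ and Jensen's inequality:

$$\exp\{\tfrac12(f_Y'/f_Y)^2(y)\}\le E\{e^{(X-y)^2/2}\mid Y=y\}=e^{U(y)^2/2}.$$

Now $\min\{U(M),U(-M)\}\sim\sqrt{2k}$ and $k/T=o(\sqrt k)$. It follows that $M\ge\sqrt k$ for large $n$, so the intervals of radius $Ck/T$ about $M$ and $-M$ are disjoint. It also follows that $f_Y\le e^{-k(1-o(1))}$ on both intervals, and $f_Y\ge e^{-k(1+o(1))}$ on one of them. Therefore

$$E|\tilde L(Y)|\le e^{-k(1-o(1))},\qquad E\tilde L(Y)^2\ge e^{-k(1+o(1))}.$$

Since $\log n=o(k)$, (3.19) holds.

Finally, start from a nonnegative smooth $\phi_K$ that equals 1 near zero and is supported in $[-1/2,1/2]$. Add such perturbations successively, with supports moving outward inside $(-1,1)$. For fixed $n$, $E|W_n|$ is continuous in $\phi_K$ for the supremum norm. At stage $j$ we can therefore choose $n_j$ so large that $E|W_{n_j}|<1/j$ and the perturbation has $C^j$ norm at most $2^{-j}$. As in the proof of Theorem 2.2, we also make the later perturbations small enough to keep $E|W_{n_j}|\le2/j$. The limiting function $\phi_K$ has all the asserted properties. $\blacksquare$
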